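# Interval mapping under adaptive selective genotyping: limiting processes and a sharp $n^{1/4}$ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the score and likelihood ratio test (LRT) processes of interval mapping in a backcross, with Gaussian errors and Haldane's model on a chromosome of fixed length. Rabier and Delmas obtained their limit when a fixed fraction of the $n$ individuals is genotyped on two nested maps. Here the individuals are selected from the phenotypes by a general rule, their fraction may vanish, and each marker may be chosen in view of the genotypes already read. We assume a Lindeberg-type condition, and that the observed information, divided by its order $I_n$, has a deterministic positive limit. The score process then has a Gaussian limit $Z$, and the LRT process converges weakly to $Z^2$ if and only if $I_n/n^{1/4}\to\infty$. At and below this threshold we find two other limits, which involve the sample kurtosis. Contiguous alternatives with several genes are covered. As an application, we find the smallest loss of efficiency when the number $c$ of genotypes per individual is large, with its exact constant. It has order $1/c$ if markers are chosen from the phenotypes only, and $1/c^2$ if they are chosen adaptively.

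**Keywords:** Gaussian process, Selective Genotyping, Adaptive Design, Likelihood Ratio Test, Mixture Model

**AMS Subject Classification:** Primary 62F05; 60F17; 62K05

## 1. Motivation

Most of the information on a Quantitative Trait Locus (QTL) is carried by the individuals with extreme phenotypes. Selective genotyping [7, 8] exploits this fact by genotyping only those individuals. Rabier and Delmas [13] refined the idea: the most extreme individuals are typed on a dense map, and moderately extreme ones on a sparse submap. Their main result, Theorem 4.1 of [13], gives the limit of the score and LRT processes for this design.

That theorem requires independent observations, fixed thresholds and two fixed maps. An experimenter has more freedom. Individuals are usually selected by rank. In a large population, only a very small fraction may be genotyped. It is also natural to add markers where a recombination has just been observed, as in [14].

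The aim of this paper is to prove one limit theorem for all these situations, and to determine exactly when the usual chi-square process remains the limit of the LRT. We then use the theorem to find how much efficiency a large genotyping budget can buy.

## 2. Model

The chromosome is the segment $[0,T]$, with $T$ fixed. Under Haldane's model, the genome of a backcross individual is $X(t)=X(0)(-1)^{N(t)}$, where $X(0)$ is a random sign and $N$ is an independent standard Poisson process. Its covariance is $\rho(s,t)=e^{-2|s-t|}$. The trait is

$$Y=\mu+\sum_{s=1}^m q_sX(t_s^\star)+\sigma\varepsilon, \tag{1}$$

with $\varepsilon$ standard normal and independent of $X$. We consider $n$ independent copies $(X_j,Y_j)$. All the phenotypes $Y_j$ are observed.

A *design* has two steps, and may depend on $n$.

1. A panel $A_n\subset\{1,\dots,n\}$ is chosen from $Y_1,\dots,Y_n$ and an independent random seed $R$.
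2. Genotypes $X_j(t)$, with $j\in A_n$ and $t\in[0,T]$, are read one at a time. Each pair $(j,t)$, and the decision to stop, is a measurable function of the phenotypes, the seed and all previous reads. The number of reads is finite.

We write $\mathcal G_n=\sigma(Y_1,\dots,Y_n,R)$, and $\mathcal F_n$ for the $\sigma$-field generated by $\mathcal G_n$ and the reads.

Let $t^\ell\le t\le t^r$, with $t^\ell<t^r$, be consecutive positions typed in individual $j$. We set

$$M_j(t)=\frac{\sinh\{2(t^r-t)\}\,X_j(t^\ell)+\sinh\{2(t-t^\ell)\}\,X_j(t^r)}{\sinh\{2(t^r-t^\ell)\}}. \tag{2}$$

Outside the typed range, $M_j(t)=\rho(t,t')X_j(t')$, where $t'$ is the nearest typed position. If $j$ is not typed at all, $M_j=0$.

## 3. Outline

### 3.1. Preliminaries

Interval mapping [7] tests for a single QTL at each location $t$. The resulting processes were studied with complete marker data in [1, 3, 4]. Selective genotyping on one map was treated in [11, 12], and on two maps in [13], which is the closest earlier work. In these papers the information has order $n$, and the LRT process is asymptotically the square of a Gaussian process.

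Several ideas used below come from elsewhere. That the information of a genotyping strategy is governed by the squared phenotype and the genotype uncertainty is due to Sen, Satagopan and Churchill [16]. The design leaves the likelihood unchanged by the ignorability principle of Rubin [15]. Without any genotype, the model is a balanced normal mixture with unknown variance, whose LRT has the limit $\frac12\chi_0^2+\frac12\chi_1^2$; see Goffinet, Loisel and Laurent [6]. Our central limit argument uses the product of McLeish [9]. The gain from locating jumps adaptively is known in numerical integration [10].

A recent general theory of nonregular LRT processes [5] gives limits that are projections onto cones. The critical limit found here is of a different kind, since it involves a curve that is not a cone.

### 3.2. Roadmap

Theorem 4.1 gives the limiting processes in three regimes, and shows that the threshold $n^{1/4}$ is sharp. Corollary 4.2 recovers the main theorem of [13] and treats selection by ranks. Theorem 4.3 concerns the best efficiency under a budget. The proofs are in Sections 5, 6 and 7.

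## 4. Some theoretical results

### 4.1. Score test and LRT at a location $t$

Let $f_{(\mu,\sigma)}$ be the $\mathcal N(\mu,\sigma^2)$ density, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For one QTL at $t$ and $\theta=(q,\mu,\sigma)$, the log likelihood is, up to a term free of $(t,\theta)$,

$$l_t^n(\theta)=\sum_{j=1}^n\log\Big\{\frac{1+M_j(t)}2f_{(\mu+q,\sigma)}(Y_j)+\frac{1-M_j(t)}2f_{(\mu-q,\sigma)}(Y_j)\Big\}. \tag{3}$$

This is justified in Lemma 5.1. Under the null hypothesis $\mathcal H_0$, there is no QTL and $Y\sim\mathcal N(\mu_0,\sigma_0^2)$. As in [13], $\theta$ ranges over a compact set $\Theta\subset\mathbb R^2\times(0,\infty)$. We suppose that $\theta_0=(0,\mu_0,\sigma_0)$ is interior to $\Theta$.

With $\tilde Y_j=(Y_j-\mu_0)/\sigma_0$, define

$$U_n(t)=\sum_j\tilde Y_jM_j(t),\qquad J_n(s,t)=\sum_j\tilde Y_j^2M_j(s)M_j(t).$$

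The score and LRT processes are

$$S_n(t)=\frac{U_n(t)}{\sqrt{J_n(t,t)}},\qquad \Lambda_n(t)=2\Big\{\sup_{\Theta}l_t^n-\sup_{\Theta\cap\{q=0\}}l_t^n\Big\},$$

with the convention $0/0=0$.

We assume that there are numbers $I_n\to\infty$ such that, under $\mathcal H_0$:

**(C1)** For some constant $C$, $\sum_{j\in A_n}(1+\tilde Y_j^2)\le CI_n$ with probability tending to one. Moreover, $\max_{j\in A_n}\tilde Y_j^2=o_P(I_n)$.

**(C2)** For all $s,t$, $J_n(s,t)/I_n\to\Gamma(s,t)$ in probability, where $\Gamma$ is deterministic and $\Gamma(t,t)>0$ for all $t$.

Condition (C1) always holds if $I_n=n$. No condition is placed on the number or the spacing of the markers. Condition (C2) excludes designs whose limiting information is random, as may happen when reads are concentrated on an interim peak of the score.

### 4.2. Main result on the score and LRT processes

Suppose that

$$\nu_n:=\frac{\sqrt{n/6}}{I_n^2}\longrightarrow\nu\in[0,\infty].$$

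Set $h_n=I_n^{-1/2}$ if $\nu<\infty$, and $h_n=(n/6)^{-1/8}$ if $\nu=\infty$.

The local alternative $\mathcal H_a$ has $m\le\infty$ QTLs at fixed locations $t_s^\star$, with effects $q_s=\sigma_0a_sh_n$, where $\sum_s|a_s|<\infty$. The mean of $Y$ is $\mu_0$, and the environmental variance is such that $\operatorname{Var}Y=\sigma_0^2$. We put

$$G^a=\sum_sa_sX(t_s^\star),\qquad K_a=\tfrac12\big[3\{\mathrm E(G^a)^2\}^2-\mathrm E(G^a)^4\big].$$

For a single QTL, $K_a=a_1^4$. The symbol $\Rightarrow$ denotes weak convergence for the uniform norm on $[0,T]$.

**Theorem 4.1.** *Assume (C1), (C2) and $\nu_n\to\nu$. Under $\mathcal H_0$ and under $\mathcal H_a$, jointly,*

$$S_n(\cdot)\Rightarrow Z(\cdot),\qquad\Lambda_n(\cdot)\Rightarrow\Lambda(\cdot),\qquad\sup\Lambda_n(\cdot)\xrightarrow{\mathcal L}\sup\Lambda(\cdot).$$

*Here $Z$ is a continuous Gaussian process with covariance $\Gamma(s,t)/\sqrt{\Gamma(s,s)\Gamma(t,t)}$. With $W$ a normal variable of unit variance, independent of $Z$:*

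*i) if $\nu=0$, then $\Lambda(t)=Z^2(t)$;*

*ii) if $0<\nu<\infty$, then*

$$\Lambda(t)=\max_{u\in\mathbb R}\Big\{2u\sqrt{\Gamma(t,t)}\,Z(t)-u^2\Gamma(t,t)+2\nu u^4W-\nu^2u^8\Big\};$$

*iii) if $\nu=\infty$, then $\Lambda(t)=\max(W,0)^2$ for every $t$.*

*The means are as follows:*

- *under $\mathcal H_0$, $Z$ and $W$ are centered;*
- *under $\mathcal H_a$ with $\nu<\infty$, $\mathrm EZ(t)=\sum_sa_s\Gamma(t,t_s^\star)/\sqrt{\Gamma(t,t)}$ and $\mathrm EW=\nu K_a$;*
- *under $\mathcal H_a$ with $\nu=\infty$, $\mathrm EZ(t)=0$ and $\mathrm EW=K_a$.*

*Under $\mathcal H_0$ with $\nu>0$, the law of $\Lambda(t)$ differs from $\chi_1^2$ at every $t$. Consequently, under (C1) and (C2) alone, $\Lambda_n\Rightarrow Z^2$ under $\mathcal H_0$ if and only if $I_n/n^{1/4}\to\infty$.*

The proof is given in Section 5.

The threshold comes from a competition between two sources of information. In standardized units, the genotypes contribute a term of order $I_nq^2$ to the log likelihood. Once the mean and variance are fitted, the phenotypes still detect $q$ through their fourth cumulant $-2q^4$, which contributes a term of order $nq^8$. Both terms are of order one for the same $q$ exactly when $I_n\asymp n^{1/4}$.

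The variable $W$ is the limit of the standardized sample kurtosis, with its sign changed. In case iii), the LRT asymptotically ignores the genotypes and has the mixture limit of [6], although the score process keeps its Gaussian limit.

### 4.3. Selective genotyping on several maps

Let $\mathrm T^1,\dots,\mathrm T^L$ be nonempty finite subsets of $[0,T]$, not necessarily nested. Let $C_l$ be the covariance function of the process $\mathrm E[X(t)\mid X(t'),\,t'\in\mathrm T^l]$.

**Corollary 4.2.** *a) Let $B_1,\dots,B_L$ be disjoint Borel sets whose union has positive Lebesgue measure. Type an individual on $\mathrm T^l$ when $Y\in B_l$. Then Theorem 4.1 i) applies with*

$$I_n=n,\qquad\Gamma=\sigma_0^{-2}\sum_l\mathcal A_lC_l,\qquad\mathcal A_l=\mathrm E_{\mathcal H_0}[(Y-\mu_0)^21_{Y\in B_l}].$$

*b) Let $k_n\to\infty$ and $k_n/n\to0$. Let the panel consist of the $k_n^+$ largest and the $k_n-k_n^+$ smallest phenotypes. Using the phenotypes only, divide it into $L$ groups whose proportions tend to $p_1,\dots,p_L$, and type group $l$ on $\mathrm T^l$. Then (C1) and (C2) hold with*

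$$I_n=2k_n\log(n/k_n),\qquad\Gamma=\sum_lp_lC_l.$$

*Under $\mathcal H_0$, $\Lambda_n\Rightarrow Z^2$ if and only if $k_n\log n/n^{1/4}\to\infty$. If this ratio tends to $\gamma\in(0,\infty)$, case ii) holds with $\nu=4/(9\sqrt6\,\gamma^2)$. If it tends to $0$, case iii) holds.*

The proof is given in Section 6.

Theorem 4.1 of [13] is case a) with two nested maps. Indeed, $C_l$ is the covariance of the process denoted $\xi_lV_l$ there, and the constants $a_s$ of [13] are our $\sigma_0a_s$. Two conventions differ, without effect on the limit.

- The score in [13] is normalized by $n\Gamma(t,t)$. This is uniformly equivalent to $J_n(t,t)$, by Section 5.2.
- The alternative in [13] keeps the environmental variance fixed. The Kullback–Leibler divergence between the two versions of the alternative is $O(nh_n^4)=O(1/n)$.

For $\Lambda_n$, [13] states convergence of the finite-dimensional distributions and of the supremum. Here the whole process converges.

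### 4.4. Asymptotic Relative Efficiency

Consider designs satisfying (C2) with $I_n=n$. For a single QTL at $t$, the noncentrality of the test at $t$ is $a_1^2\Gamma(t,t)$. It would be $a_1^2$ if the genomes were fully known. Thus $\Gamma(t,t)$ is the Asymptotic Relative Efficiency with respect to fully known genomes.

We say that a design has *budget* $c$ if its total number of reads is at most $n\{c+o_P(1)\}$ under $\mathcal H_0$. Designs may use $\mu_0$ and $\sigma_0$. Let $\mathcal L_2(c)$ be the infimum of the loss

$$\max_{t\in[0,T]}\{1-\Gamma(t,t)\}$$

over all these designs with budget $c$. Let $\mathcal L_1(c)$ be the same infimum over the *nonadaptive* ones, whose typed positions are $\mathcal G_n$-measurable. The designs of [13] are nonadaptive.

**Theorem 4.3.** *For fixed $T$, as $c\to\infty$,*

$$\mathcal L_1(c)\sim\frac{4}{3\pi}\,\frac Tc,\qquad\mathcal L_2(c)\sim\frac23\big(\mathrm E|\varepsilon|^{2/3}\big)^3\,\frac{T^2}{c^2}.$$

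*The first bound is attained asymptotically by regular grids with density proportional to $|\tilde Y_j|$. The second is attained by regular grids with density proportional to $|\tilde Y_j|^{2/3}$, followed by bisection of the recombinant intervals.*

The proof is given in Section 7. The second constant is approximately $0.344$.

## 5. Proof of Theorem 4.1

We proceed in four parts:

1. preliminaries on the likelihood;
2. the score process under $\mathcal H_0$;
3. the LRT process under $\mathcal H_0$;
4. the local alternative.

By an affine change of the trait, we take $\mu_0=0$ and $\sigma_0=1$ from now on. The symbols $\mathrm P$, $\mathrm E$, $O_P$ and $o_P$ refer to $\mathcal H_0$, and $C$ denotes a constant that may change from line to line.

### 5.1. Preliminaries

**Lemma 5.1.** *Under $\mathcal H_0$, the genomes are conditionally independent given $\mathcal F_n$. Each follows Haldane's law conditioned on its typed values, and $\mathrm E[X_j(t)\mid\mathcal F_n]=M_j(t)$. Under model (1), with $G_j=\sum_sq_sX_j(t_s^\star)$, the observed data have density*

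$$\prod_{j=1}^n\frac{\mathrm E[f_{(\mu+G_j,\sigma)}(Y_j)\mid\mathcal F_n]}{\varphi(Y_j)} \tag{4}$$

*with respect to $\mathrm P$.*

*Proof.* Fix the phenotypes and the seed. The design is then a binary decision tree with countably many leaves. Reaching a given leaf means that each genome takes given values at given positions, which is a product event. Under $\mathcal H_0$, the genomes are independent of each other and of $\mathcal G_n$. This gives their conditional law.

By the Markov property, the conditional mean of $X_j(t)$ depends only on the flanking typed values. It is an odd function of at most two signs, hence linear. It is therefore the linear regression computed from $\rho$, which is $M_j(t)$.

Finally, the complete data have density $\prod_jf_{(\mu+G_j,\sigma)}(Y_j)/\varphi(Y_j)$. Its conditional expectation given $\mathcal F_n$ is (4). ∎

For one QTL, (4) gives (3). Let $p_\theta=\frac12f_{(\mu+q,\sigma)}+\frac12f_{(\mu-q,\sigma)}$ and $b=q/\sigma^2$. Then

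$$l_t^n(\theta)-l_t^n(\theta_0)=L_n(\theta)+D_n(t,\theta), \tag{5}$$

where

$$L_n(\theta)=\sum_j\log\frac{p_\theta}{\varphi}(Y_j),\qquad D_n(t,\theta)=\sum_j\log\big[1+M_j(t)\tanh\{b(Y_j-\mu)\}\big].$$

The next lemma handles $L_n$ and its analogue for several QTLs. Define the orthonormal Hermite vector and its normalized sum by

$$H(y)=\Big(y,\ \frac{y^2-1}{\sqrt2},\ -\frac{y^4-6y^2+3}{\sqrt{24}}\Big),\qquad N_n=\frac1{\sqrt n}\sum_jH(Y_j).$$

Let $W_n$ be the third coordinate of $N_n$.

**Lemma 5.2.** *Let $G$ be symmetric, with $|G|\le h$, variance $\kappa_2$ and fourth cumulant $\kappa_4$. Let $p$ be the density of $\mu+G+\sigma\varepsilon$, with $\varepsilon$ independent of $G$. Put*

$$v=\sigma^2+\kappa_2-1,\qquad\eta=|\mu|+|v|+h^4,\qquad\beta=\big(\mu,\ v/\sqrt2,\ -\kappa_4/\sqrt{24}\big).$$

*There are constants $\eta_0,C>0$ and variables $C_n=O_P(1)$, none depending on $(G,h,\mu,\sigma)$, such that for $\eta\le\eta_0$,*

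$$\Big|\sum_j\log\frac p\varphi(Y_j)-\sqrt n\,\langle\beta,N_n\rangle+\frac n2|\beta|^2\Big|\le C_n\sqrt n\,\eta^{3/2}+Cn\eta^{5/2}.$$

*Proof.* Put $\ell=\log(p/\varphi)$. Let $\psi$ be the cumulant generating function of the law of $G$ reweighted by $e^{-G^2/(2\sigma^2)}$. With $z=(y-\mu)/\sigma^2$,

$$\ell'(y)=y-z+\psi'(z)/\sigma^2. \tag{6}$$

The function $\psi$ is even. Its sixth derivative is a sixth cumulant of a law on $[-h,h]$, so it is $O(h^6)$ uniformly. Hence

$$\psi'(z)=\psi''(0)z+\psi^{(4)}(0)z^3/6+O(h^6|z|^5).$$

Expanding the weight, and using $\sigma^2=1+O(\eta^{1/2})$, we get

$$\psi''(0)=\kappa_2-\kappa_2^2-\kappa_4/2+O(\eta^{3/2}),\qquad\psi^{(4)}(0)=\kappa_4+O(\eta^{3/2}).$$

Since $\sigma^2+\kappa_2=1+v$, we also have

$$\frac1{\sigma^2}-\frac{\kappa_2}{\sigma^4}=\frac{1-\kappa_2^2/\sigma^4}{1+v}=1-v-\kappa_2^2+O(\eta^{3/2}).$$

Substituting in (6), the terms in $\kappa_2^2$ cancel, and

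$$\ell'(y)=\mu+vy+\frac{\kappa_4}6(y^3-3y)+O(\eta^{3/2})(1+|y|^5).$$

The main term is the derivative of $\langle\beta,H(y)\rangle$. Let $g=\ell-\mathrm E\ell(\varepsilon)$ and $r=g-\langle\beta,H\rangle$. Then $\mathrm Er(\varepsilon)=0$ and $|r'(y)|\le C\eta^{3/2}(1+|y|^5)$.

Let $\Phi_n$ be the empirical distribution function of the phenotypes. Integration by parts gives

$$\Big|\sum_jr(Y_j)\Big|\le C\sqrt n\,\eta^{3/2}\int(1+|y|^5)\sqrt n\,|\Phi_n(y)-\Phi(y)|\,dy.$$

The integral has bounded expectation, because $\mathrm E\sqrt n|\Phi_n-\Phi|\le\sqrt{\Phi(1-\Phi)}$.

It remains to compute $\mathrm E\ell(\varepsilon)$. Since $\mathrm Ee^{\ell(\varepsilon)}=1$, we have $-\mathrm E\ell(\varepsilon)=\log\mathrm Ee^{g(\varepsilon)}$. For small $\eta_0$, formula (6) and $|\psi'|\le h$ give $|\ell'(y)|\le(1+|y|)/8$, so that $|g(y)|\le C+y^2/4$. We also have $|g(y)|\le C\eta(1+y^6)$. Thus $\mathrm E|g(\varepsilon)|^3e^{|g(\varepsilon)|}=O(\eta^3)$, and

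$$-\mathrm E\ell(\varepsilon)=\tfrac12\mathrm Eg^2(\varepsilon)+O(\eta^3)=\tfrac12|\beta|^2+O(\eta^{5/2}).\qquad∎$$

### 5.2. The score process under $\mathcal H_0$

We prove that $\Gamma$ is continuous and that

$$\big(U_n/\sqrt{I_n},\,W_n\big)\Rightarrow(U,W),\qquad\sup_{s,t}|J_n(s,t)/I_n-\Gamma(s,t)|=o_P(1). \tag{7}$$

Here $U$ is a continuous centered Gaussian process with covariance $\Gamma$, and $W\sim\mathcal N(0,1)$ is independent of $U$. This gives $S_n\Rightarrow Z$, with $Z(t)=U(t)/\sqrt{\Gamma(t,t)}$.

Put $w_j=Y_j1_{j\in A_n}/\sqrt{I_n}$. By (C1), there are $\delta_n\to0$ and events $\Omega_n\in\mathcal G_n$, with $\mathrm P(\Omega_n)\to1$, on which

$$\sum_jw_j^2\le C,\qquad\max_jw_j^2\le\delta_n.$$

**Finite-dimensional distributions.** Fix real numbers $\lambda_0,\dots,\lambda_k$ and locations $t_1,\dots,t_k$. Set $x_j=w_j\sum_{l\ge1}\lambda_lM_j(t_l)$. The $x_j$ need not be independent given $\mathcal G_n$. However, Lemma 5.1 gives

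$$\prod_j(1+ix_j)=\mathrm E\Big[\prod_j\Big\{1+iw_j\sum_{l\ge1}\lambda_lX_j(t_l)\Big\}\Bigm|\mathcal F_n\Big].$$

Given $\mathcal G_n$, the genomes are independent and centered. The product therefore has conditional mean one given $\mathcal G_n$, and

$$\mathrm E\Big[1_{\Omega_n}e^{i\lambda_0W_n}\prod_j(1+ix_j)\Big]=\mathrm E\big[1_{\Omega_n}e^{i\lambda_0W_n}\big]\longrightarrow e^{-\lambda_0^2/2}.$$

On $\Omega_n$, the sum $\sum_jx_j^2$ is bounded, and

$$\prod_j(1+ix_j)=\exp\Big\{i\sum_jx_j+\tfrac12\sum_jx_j^2+O(\sqrt{\delta_n})\Big\}.$$

By (C2), $\sum_jx_j^2\to s^2:=\sum_{l,l'\ge1}\lambda_l\lambda_{l'}\Gamma(t_l,t_{l'})$ in probability. Bounded convergence yields

$$\mathrm E\exp\Big\{i\lambda_0W_n+i\sum_jx_j\Big\}\longrightarrow e^{-(\lambda_0^2+s^2)/2},$$

as required.

**Tightness.** Let $V_n(t)=\sum_jw_jX_j(t)$, and let $\omega(\cdot,\delta)$ denote the modulus of continuity. Since $U_n/\sqrt{I_n}=\mathrm E[V_n\mid\mathcal F_n]$,

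$$\omega(U_n/\sqrt{I_n},\delta)\le\mathrm E[\omega(V_n,\delta)\mid\mathcal F_n]. \tag{8}$$

It is thus enough to study $V_n$, which does not involve the choice of markers.

Work conditionally on $\mathcal G_n$, on $\Omega_n$, and take $\delta\le1$. The process $e^{2(t-s)}V_n(t)-V_n(s)$, $t\ge s$, is a martingale. The variable $e^{2\delta}X_j(s+\delta)-X_j(s)$ is centered, with second and fourth moments at most $C\delta$. At time $s+\delta$, the fourth moment of the martingale is therefore at most

$$C\delta^2\Big(\sum_jw_j^2\Big)^2+C\delta\sum_jw_j^4\le C(\delta^2+\delta\delta_n).$$

Doob's inequality and the bound $\mathrm E[V_n^4(s)\mid\mathcal G_n]\le C$ give

$$\mathrm E\Big[\sup_{s\le t\le s+\delta}|V_n(t)-V_n(s)|^4\Bigm|\mathcal G_n\Big]\le C(\delta^2+\delta\delta_n).$$

Cover $[0,T]$ by $\lceil T/\delta\rceil$ consecutive intervals of length at most $\delta$. Summing over them, we get $\mathrm E[1_{\Omega_n}\omega(V_n,\delta)^4]\le C(\delta+\delta_n)$. By (8) and the usual criterion [2, Theorem 7.3], $U_n/\sqrt{I_n}$ is tight.

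**Uniform convergence of the information.** Let $N_{ij}$ be the number of crossovers of individual $j$ in the $i$th interval of this cover, and put $\Pi_i=\sum_jw_j^2N_{ij}$. On $\Omega_n$, we have $\mathrm E[\Pi_i^2\mid\mathcal G_n]\le C(\delta^2+\delta\delta_n)$. For $|t-t'|\le\delta$,

$$\sum_jw_j^2|M_j(t)-M_j(t')|\le4\,\mathrm E[\max_i\Pi_i\mid\mathcal F_n].$$

Since $|M_j|\le1$, it follows that $\mathrm E[1_{\Omega_n}\omega(J_n/I_n,\delta)]\le C(\delta+\delta_n)^{1/2}$. Together with (C2), this shows that $\Gamma$ is continuous and that the convergence is uniform. So (7) holds. In particular, $\inf_t\Gamma(t,t)>0$.

### 5.3. The LRT process under $\mathcal H_0$

We first prove that, uniformly in $t$,

$$\Lambda_n(t)=\max_{q\in\mathbb R}\Big\{2qU_n(t)-q^2J_n(t,t)+2\sqrt{n/6}\;q^4W_n-\frac n6q^8\Big\}+o_P(1). \tag{9}$$

We apply Lemma 5.2 with $G=\pm q$ and $h=|q|$. Then

$$v=\sigma^2+q^2-1,\qquad\beta=(\mu,\ v/\sqrt2,\ q^4/\sqrt6),\qquad|\beta|\le\eta\le3|\beta|.$$

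**Step 1: a global bound on $D_n$.** Order the individuals by phenotype, and put

$$\mathcal M_n=\max_{k\le n}\sup_t\Big|\sum_{i\le k}M_{(i)}(t)\Big|.$$

By Jensen's inequality, $\mathrm E\mathcal M_n^2$ is at most the same expectation with $X_{(i)}$ in place of $M_{(i)}$. Under $\mathcal H_0$ the $X_{(i)}$ are i.i.d. Apply Doob's inequality first in $k$, and then in $t$ to the martingale $e^{2t}\sum_jX_j(t)$. This gives $\mathrm E\mathcal M_n^2\le16e^{4T}n$.

The function $y\mapsto\tanh\{b(y-\mu)\}$ is monotone and bounded by one. The inequality $\log(1+x)\le x$ and summation by parts give

$$\sup_{t,\theta}D_n(t,\theta)\le3\mathcal M_n=O_P(\sqrt n). \tag{10}$$

**Step 2: localization.** If $p_\theta=\varphi$, comparison of cumulants gives $\theta=\theta_0$. Also, $\log p_\theta(y)$ is continuous in $\theta$ and bounded in absolute value by $C(1+y^2)$ on $\Theta$. By the uniform law of large numbers, for each fixed $\eta_1>0$, the supremum of $L_n/n$ over $\Theta\cap\{\eta\ge\eta_1\}$ is below a negative constant with probability tending to one.

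For $\eta_1$ small enough, Lemma 5.2 gives $L_n\le O_P(\sqrt n)-n\eta^2/36$ uniformly on $\{\eta\le\eta_1\}$. By (10), with probability tending to one, expression (5) is negative for all $t$ and all $\theta$ outside

$$\Theta_n=\{\theta\in\Theta:\eta\le n^{-1/5}\}.$$

**Step 3: expansion on $\Theta_n$.** All remainders in this step are uniform in $t$ and in $\theta\in\Theta_n$. Set $\|\theta\|_n^2=I_nq^2+n|\beta|^2$ and $z_j=b(Y_j-\mu)$.

We have $|b|\le Cn^{-1/20}$ and $\max_j|Y_j|=O_P(\sqrt{\log n})$, so $\max_j|z_j|=o_P(1)$. For $|M|\le1$ and $|z|\le1$,

$$|\log(1+M\tanh z)-Mz+M^2z^2/2|\le C|z|^3,$$

and the left side vanishes when $M=0$. By (C1), the sum of these remainders is at most

$$o_P(1)\sum_{j\in A_n}z_j^2=o_P(1)\,b^2(I_n+n\mu^2).$$

The effect of $\mu$ on the two main terms is bounded by

$$\Big|\sum_jM_j(t)z_j-bU_n(t)\Big|\le|b\mu|\,\mathcal M_n=o_P(1)(1+n\mu^2)$$

and, by the Cauchy–Schwarz inequality,

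$$\Big|\sum_jM_j^2(t)z_j^2-b^2J_n(t,t)\Big|\le|b|\{b^2J_n(t,t)+n\mu^2\}+b^2n\mu^2.$$

Finally, $b=q\{1+o(1)\}$, while $U_n=O_P(\sqrt{I_n})$ and $J_n=O_P(I_n)$ by (7). Combining these bounds with Lemma 5.2, we obtain

$$l_t^n(\theta)-l_t^n(\theta_0)=Q_n(t,\theta)+o_P(1)(1+\|\theta\|_n^2), \tag{11}$$

where

$$Q_n(t,\theta)=qU_n(t)-\tfrac12q^2J_n(t,t)+\sqrt n\,\langle\beta,N_n\rangle-\tfrac n2|\beta|^2.$$

**Step 4: maximization.** Regard $Q_n$ as a function of $(q,\mu,v)\in\mathbb R^3$. By (7), there is $c_0>0$ such that, with probability tending to one,

$$Q_n\le O_P(1)\|\theta\|_n-c_0\|\theta\|_n^2\quad\text{for all }t\text{ and all }(q,\mu,v).$$

Both $Q_n$ and expression (5) vanish at $\theta_0$. By (11) and Step 2, with probability as close to one as we wish, both are maximized in $\{\|\theta\|_n\le K\}$ for all $t$, if $K$ and $n$ are large enough. For large $n$ this set is contained in $\Theta_n$, because $\theta_0$ is interior. The two maxima therefore differ by $o_P(1)$, uniformly in $t$.

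The same argument applies under the constraint $q=0$. In both problems, maximizing $Q_n$ over $(\mu,v)$ contributes $(N_{n,1}^2+N_{n,2}^2)/2$. Subtraction proves (9).

**Step 5: the three limits.** The function

$$\Psi(x,y,w,c)=\max_u\{2ux-u^2y+2cu^4w-c^2u^8\}$$

is continuous on $\{y\ge0,\ c\ge0,\ y+c>0\}$, since its maximizers are locally bounded. Put $c_n=h_n^4\sqrt{n/6}$. With $q=h_nu$, formula (9) reads

$$\Lambda_n(t)=\Psi\big(h_nU_n(t),\ h_n^2J_n(t,t),\ W_n,\ c_n\big)+o_P(1).$$

We have

$$(h_n\sqrt{I_n},\,c_n)\longrightarrow(\lambda_\infty,c_\infty)=\begin{cases}(1,\nu)&\text{if }\nu<\infty,\\(0,1)&\text{if }\nu=\infty.\end{cases} \tag{12}$$

Now (7) and the continuous mapping theorem give i), ii) and iii), as well as the convergence of the supremum.

**Step 6: sharpness.** If $\nu=\infty$, then $\Lambda(t)$ has an atom at zero, so it is not $\chi_1^2$.

Suppose $0<\nu<\infty$. Rescaling $u$ gives $\Lambda(t)=\Psi(Z,1,W,c)$, where $Z=Z(t)$ and $c=\nu/\Gamma(t,t)^2>0$. Let $0<x\le1$. Evaluate the function to be maximized at $|u|=1$ and at $|u|=\sqrt x$, with $u$ of the sign of $Z$. We find that $\Lambda(t)\le x$ implies

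$$W\le w_0:=\frac{2+c^2}{2c}\qquad\text{and}\qquad|Z|\le\sqrt x\,\big(1+cx|W|+c^2x^3/2\big).$$

By independence, $\mathrm P\{\Lambda(t)\le x\}\le\sqrt{2x/\pi}\,\{\Phi(w_0)+o(1)\}$ as $x\to0$. For the $\chi_1^2$ law this probability is equivalent to $\sqrt{2x/\pi}$. Since $\Phi(w_0)<1$, the two laws differ.

If $I_n/n^{1/4}$ does not tend to infinity, then $\nu_n$ has a subsequence with a limit in $(0,\infty]$. Along it, $\Lambda_n$ does not converge to $Z^2$. This proves the last assertion of the theorem.

### 5.4. Study under $\mathcal H_a$

Put $G_j=h_n\sum_sa_sX_j(t_s^\star)$. Let $\sigma_n^2=1-\operatorname{Var}G_j$, and let $p_n$ be the density of $Y$ under $\mathcal H_a$. In all three cases, $h_n=O(n^{-1/8})$ and $h_n^2I_n=O(1)$. Define

$$d_j=\frac{f_{(G_j,\sigma_n)}(Y_j)}{p_n(Y_j)}-1.$$

A bar will denote conditional expectation given $\mathcal F_n$. We have $\mathrm E[d_j\mid\mathcal G_n]=0$, and $\bar d_j=0$ for $j\notin A_n$. By (4), the log likelihood ratio of $\mathcal H_a$ to $\mathcal H_0$ is

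$$\sum_{j=1}^n\log\frac{p_n}\varphi(Y_j)+\sum_{j\in A_n}\log(1+\bar d_j). \tag{13}$$

For the first sum, apply Lemma 5.2 with $\mu=v=0$, $\kappa_4=-2h_n^4K_a$ and $\eta=O(n^{-1/2})$. This sum equals

$$c_nK_aW_n-\tfrac12c_n^2K_a^2+o_P(1).$$

For the second sum, work on the $\mathcal G_n$-measurable event $\{h_n(1+\max_j|Y_j|)\le1\}$, whose probability tends to one. Expanding $\exp\{(G_jY_j-G_j^2/2)/\sigma_n^2\}$ and its conditional mean given $\mathcal G_n$, we get

$$d_j=Y_jG_j+r_j,\qquad|r_j|\le Ch_n^2(1+Y_j^2).$$

Given $\mathcal G_n$, the $r_j$ are independent and centered. By (C1),

$$\Delta_n:=h_n^4\sum_{j\in A_n}(1+Y_j^2)^2\le h_n^2\big(1+\max_jY_j^2\big)\,O_P(h_n^2I_n)=o_P(1).$$

Jensen's inequality gives $\mathrm E[(\sum_{j\in A_n}\bar r_j)^2\mid\mathcal G_n]\le C\Delta_n$. We also have

$$\sum_{j\in A_n}\bar r_j^{\,2}\le C\Delta_n,\qquad\max_j|\bar d_j|=o_P(1),\qquad\sum_{j\in A_n}Y_j^2\bar G_j^{\,2}=O_P(1).$$

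A second-order expansion of the logarithm shows that the second sum in (13) is

$$h_n\sum_sa_sU_n(t_s^\star)-\frac{h_n^2}2\sum_{s,s'}a_sa_{s'}J_n(t_s^\star,t_{s'}^\star)+o_P(1).$$

By (7) and (12), expression (13) converges, jointly with $(U_n/\sqrt{I_n},W_n)$, to $\Xi-\frac12\operatorname{Var}\Xi$, where

$$\Xi=\lambda_\infty\sum_sa_sU(t_s^\star)+c_\infty K_aW.$$

The exponential of this limit has mean one. By Le Cam's first and third lemmas [17, Section 3.10], $\mathcal H_a$ is contiguous to $\mathcal H_0$, and the limit law under $\mathcal H_a$ is the null limit law reweighted by $e^{\Xi-\operatorname{Var}\Xi/2}$.

This reweighting preserves the covariances. It shifts $U(t)$ by $\lambda_\infty\sum_sa_s\Gamma(t,t_s^\star)$ and $W$ by $c_\infty K_a$. By contiguity, (9) and the uniform convergence of $J_n/I_n$ remain valid under $\mathcal H_a$. Step 5 then completes the proof of Theorem 4.1. ∎

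## 6. Proof of Corollary 4.2

Conditioning on a single marker shows that $C_l(t,t)\ge e^{-4T}$. Hence $\Gamma(t,t)>0$ in both cases. Part a) follows from the law of large numbers.

For b), put $x_n=2\log(n/k_n)$, so that $I_n=k_nx_n$. Since $\mathrm P(Y^2>u)\le e^{-u/2}$,

$$\mathrm E\sum_{j=1}^n(Y_j^2-x_n)_+\le2ne^{-x_n/2}=2k_n.$$

Fix $\delta\in(0,1)$. The number of phenotypes above $\sqrt{(1-\delta)x_n}$ is binomial. Its mean is at least a constant times $k_n(n/k_n)^\delta/\sqrt{x_n}$, which is of larger order than $k_n$. The same holds in the lower tail. So, with probability tending to one, every member of the panel satisfies $Y_j^2\ge(1-\delta)x_n$. As $\delta$ is arbitrary, these two facts give

$$\sum_{j\in A_n}|Y_j^2-x_n|=o_P(I_n).$$

This proves (C1). It also shows that the sum of $Y_j^2$ over group $l$ is $\{p_l+o_P(1)\}I_n$.

Given $\mathcal G_n$, the variable $J_n(s,t)$ is a sum of independent terms. Its conditional mean is $I_n\{\sum_lp_lC_l(s,t)+o_P(1)\}$. Its conditional variance is at most $\sum_{j\in A_n}Y_j^4=o_P(I_n^2)$. This proves (C2).

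If $k_n\le\sqrt n$, then $k_n\log n\le I_n\le2k_n\log n$. If $k_n>\sqrt n$, both $I_n$ and $k_n\log n$ exceed $\sqrt n$ for large $n$. This gives the criterion for case i), and case iii). Finally, $k_n\sim\gamma n^{1/4}/\log n$ gives $I_n\sim\frac32\gamma n^{1/4}$, and hence the stated value of $\nu$. ∎

## 7. Proof of Theorem 4.3

Let $p=1$ for nonadaptive designs and $p=2$ for general designs. Put

$$e_p=\mathrm E|\varepsilon|^{2/(p+1)},\qquad\tau=e_pT/c.$$

Since $e_1^2=2/\pi$, both assertions read $\mathcal L_p(c)\sim\frac23e_p\tau^p$.

**Loss within a gap.** The $k_j$ typed positions of individual $j$ cut $[0,T]$ into at most $k_j+1$ gaps. Let $t$ lie in a gap of length $d$, at distance $x$ from its left end.

If both ends are typed, (2) shows that $|M_j(t)|$ equals $\cosh(d-2x)/\cosh d$ when the two genotypes agree. It equals the smaller value $|\sinh(d-2x)|/\sinh d$ when they differ. If fewer than two ends are typed, $|M_j(t)|$ is $e^{-2x}$, $e^{-2(d-x)}$ or $0$, and these are also smaller than the first value. So, for every design, the integral of $1-M_j^2$ over the gap is at least

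$$g_2(d)=\int_0^d\Big\{1-\frac{\cosh^2(d-2x)}{\cosh^2d}\Big\}dx=d-\frac d{2\cosh^2d}-\frac{\tanh d}2.$$

For a nonadaptive design and a gap with both ends typed, (2) gives

$$\mathrm E[1-M_j^2(t)\mid\mathcal G_n]=\frac2{\coth(2x)+\coth\{2(d-x)\}}. \tag{14}$$

An untyped end replaces the corresponding $\coth$ by $1$, which increases the loss. Let $g_1(d)$ be the integral of the right side of (14) over $0<x<d$.

For $p=1,2$, the function $g_p$ is continuous and positive on $(0,T]$, and $g_p(d)\sim\frac23d^{p+1}$ as $d\to0$.

**Lower bounds.** Set

$$\lambda=\tfrac{2p}3\tau^{p+1},\qquad\phi(y)=\inf_{0<d\le T}\frac{y^2g_p(d)+\lambda}d.$$

For $p=2$, summing over the gaps of individual $j$ gives

$$Y_j^2\int_0^T\{1-M_j^2(t)\}\,dt+\lambda(k_j+1)\ge T\phi(Y_j).$$

For $p=1$, the same inequality holds with the integral replaced by its conditional mean given $\mathcal G_n$. This replacement changes the average over $j$ by $o_P(1)$, since that average has conditional variance at most $T^2n^{-2}\sum_jY_j^4$.

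Average over $j$ and let $n\to\infty$. By (7), every design with budget $c$ satisfies

$$\max_t\{1-\Gamma(t,t)\}\ge\mathrm E\phi(\varepsilon)-\lambda(c+1)/T. \tag{15}$$

Now let $c\to\infty$, and fix $y\ne0$. On any interval $[d_0,T]$ with $d_0>0$, the ratio $y^2g_p(d)/d$ is bounded away from zero, so only small $d$ matter in $\phi(y)$. The substitution $d=\tau u$ gives

$$\liminf\tau^{-p}\phi(y)\ge\min_{u>0}\Big(\frac23y^2u^p+\frac{2p}{3u}\Big)=\frac23(p+1)|y|^{2/(p+1)}.$$

By Fatou's lemma, the right side of (15) is at least

$$\Big\{\frac23(p+1)-\frac{2p}3-o(1)\Big\}e_p\tau^p=\Big\{\frac23-o(1)\Big\}e_p\tau^p.$$

**Upper bounds.** Type each individual at $0$, at $T$, and on a uniformly shifted lattice with step $d=\tau|Y|^{-2/(p+1)}$. The shifts are independent. The mean number of reads per individual is $2+Te_p/\tau=c+2$. Given $Y$, the distances from any $t$ to its flanking typed positions are at most $ud$ and $(1-u)d$, with $u$ uniform on $[0,1]$.

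The individuals are treated independently. By the law of large numbers, (C2) holds with

$$1-\Gamma(t,t)=\mathrm E[Y^2\{1-M^2(t)\}],$$

provided that this loss is less than one, which the bounds below ensure for large $c$.

For $p=1$, formula (14) and $\coth z\ge1/z$ bound the conditional loss by $4u(1-u)d$. Its mean over $u$ is $2d/3$. Hence $1-\Gamma(t,t)\le\frac23\tau e_1$ for all $t$.

For $p=2$, we also bisect each gap whose ends differ, $B=\lceil2\log_2(1/\tau)\rceil$ times, always keeping the half whose ends differ. Each such gap contains a crossover. The extra cost per individual thus has mean at most $BT=O(\log c)$.

Let $\hat X(t)$ be the genotype at the last typed position not exceeding $t$. Since $M(t)$ is a conditional mean,

$$\mathrm E[1-M^2(t)\mid Y,u]\le4\,\mathrm P\{\hat X(t)\ne X(t)\mid Y,u\}.$$

An error requires one of the following events, according to the number of crossovers in the initial gap containing $t$.

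- There is one crossover, and it lies within $d2^{-B}$ to the left of $t$. This has probability at most $d2^{-B}$.
- There are two crossovers, one on each side of $t$. This has probability at most $u(1-u)d^2$.
- There are at least three crossovers. This has probability at most $d^3/6$.

Therefore, uniformly in $t$,

$$1-\Gamma(t,t)\le\mathrm E\Big[Y^2\Big(\frac23d^2+\frac23d^3+4d2^{-B}\Big)\Big]=\frac23e_2\tau^2+O(\tau^3).$$

Both designs have budget $c+O(\log c)$. Running them with a parameter $c-O(\log c)$ meets the budget $c$, and changes the bounds by a factor $1+o(1)$. ∎
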